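# Bayes-Optimal Adversarially Robust Multiclass Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classification of $C\ge 3$ Gaussian classes, with a common covariance and arbitrary priors, when an adversary may move each input by $\varepsilon$. For two classes the optimal robust classifier is linear. For more classes the problem has been open even when there are three collinear means. We approach it through pairwise constraints resembling those that arise in the Wasserstein distributionally robust multiclass support vector machine. First, we obtain the optimal classifier in closed form whenever the optimal binary attacks sum to zero around every triangle of classes. This covers equidistant means under $\ell_2$ attacks, one-hot means under every $\ell_p$ attack, and all binary codes under $\ell_\infty$ attacks. Second, we prove a converse: for affinely independent, separated means and $\ell_2$ attacks, a linear classifier is optimal if and only if the means are equidistant. Otherwise the best linear classifier loses $\Theta(\varepsilon^{3/2})$ robust accuracy, and an optimal classifier loses $\Theta(\varepsilon^{3/2})$ clean accuracy, even with balanced classes. Finally, we solve the collinear case for any number of classes, which proves a conjecture of Dobriban, Hassani, Hong and Robey.

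## 1 Introduction

Classifiers used in security-sensitive tasks must often withstand small, deliberate changes to their inputs [1]. Their quality is then measured by robust accuracy: the probability that the prediction is correct under every perturbation of norm at most $\varepsilon$. Clean accuracy is maximized by choosing the most likely label at each point. Robust accuracy couples the decisions at nearby points, and its maximizer is known for few distributions.

The basic test case is the Gaussian model of linear discriminant analysis. With two classes, an optimal adversary translates the classes toward each other, and a linear classifier is optimal [2, 3, 4, 5, 6]. Much less is known with three or more classes. Dobriban et al. [5] found the best interval classifier for three collinear means and conjectured that it is optimal among all classifiers. Puranik et al. [7] point out that the multiclass minimax rule is unknown, and use a one-vs-one rule as a benchmark instead.

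A related model is the Wasserstein distributionally robust multiclass support vector machine (SVM) of Ibrahim, Rozas and Gebraeel [8]. They split the dual of the worst-case risk by label and find that feature uncertainty enters only through the constraints $\|a_i-a_j\|_*\le\lambda$ on the class weight vectors. Robustness is thus governed by a *diameter*. For the $\ell_\infty$-norm, they also show how to replace the diameter by a center and a radius.

We place a similar constraint on the adversary. An attack that translates the classes must use vectors lying in a ball of radius $\varepsilon$. However, any vectors of diameter $2\varepsilon$ give a valid bound on robust accuracy, whether or not they form an attack. This larger family of bounds is tight in the main symmetric models. The paper has four results.

i. We determine the optimal classifier, for any norm and any priors, when the optimal binary attacks are additive (Thm. 1). We deduce:
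   1. explicit linear solutions for simplex means, one-hot means and binary codes;
   2. an exact solution of the distributionally robust problem with uncertain features and labels, for balanced classes and a bounded label-flipping cost.

ii. For affinely independent, separated means and strictly convex norms, we characterize when a linear classifier is optimal (Thm. 2).

iii. For means in general position and $\ell_2$ attacks, we find the exact order of the loss from using a linear classifier, and of the tradeoff between clean and robust accuracy (Thm. 3).

iv. We prove the conjecture of [5], and extend it to any number of classes and any budget (Thm. 4).

The proofs are collected in Appendix A.

## 2 Related Work

Exact solutions have mostly concerned binary problems. Bhagoji et al. [2] use optimal transport to solve the balanced Gaussian problem for any norm, and Pydi and Jog [3] construct optimal couplings for several further families. Dan et al. [4] give sharp estimation rates in the same model. Class imbalance is treated in [5] by Gaussian isoperimetry and in [6] by a translation attack. A conclusion of [5] is that two isotropic classes under $\ell_2$ attacks exhibit a tradeoff between clean and robust accuracy only when they are imbalanced. For general densities, Bungert et al. [9] interpret the adversary as a nonlocal perimeter penalty. Morris et al. [10] show that the binary robust boundary lies within $O(\varepsilon)$ of a smooth Bayes boundary and within $O(\sqrt\varepsilon)$ of a Lipschitz one. They leave multiclass junctions to future work.

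Multiclass results are mainly reformulations. Yang et al. [11] describe an optimal classifier as a heaviest family of separated sets. García Trillos et al. [12] give a multimarginal transport dual for randomized classifiers, and Dai et al. [13] give bounds for finite distributions through conflict graphs and hypergraphs. These formulations do not identify the optimizer for Gaussian data. The three-class result of [5] establishes optimality only within a restricted family of classifiers, and only for collinear means.

Our comparisons are with all deterministic classifiers. Besides [8], the closest idea to our upper bound is the paired calibration of Lawlor and Morgan [14], who certify minimal soap films using vector fields with bounded pairwise differences. Lemma 2 is a finite-distance analogue, and for $C=2$ it contains the translation argument of [2]. Our improved classifier in Thm. 3 uses the classical Steiner construction.

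## 3 Problem Setup and Preliminaries

**Gaussian Classes:** The label $y\in[C]$, where $C\ge3$, equals $c$ with probability $\pi_c>0$. Given $y=c$, the features $x\in\mathbb R^P$ have law $N(\mu_c,I)$. We write $f_c$ for $\pi_c$ times this density, $\nu_c(S)=\int_S f_c$, and $\mu_{ij}=\mu_i-\mu_j$.

The Euclidean norm is $|\cdot|$. The attack norm is $\|\cdot\|$, with dual $\|\cdot\|_*$. Whitening reduces any nonsingular common covariance to $I$ and changes the attack norm accordingly. Our Euclidean statements then apply to the Mahalanobis norm.

A classifier is a Borel map $h:\mathbb R^P\to\{0\}\cup[C]$. The output $0$ is an abstention and always counts as an error, so we set $f_0=0$.

**Definition 1.** Let $m_c(x)$ be the $\|\cdot\|$-distance from $x$ to $\{h\ne c\}$. For $\varepsilon>0$, the *robust cells* and the *robust accuracy* of $h$ are
$$B_c=\{x:m_c(x)\ge\varepsilon\},\qquad A_\varepsilon(h)=\sum_{c=1}^C\nu_c(B_c).$$
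We put $A^*_\varepsilon=\sup_hA_\varepsilon(h)$ and call $h$ *optimal* if it attains this value.

The clean accuracy is $A_0(h)=\int f_{h(x)}(x)\,dx$. It is maximized by the Bayes rule $h_0=\arg\max_c f_c$. The clean excess risk is $\Delta(h)=A_0(h_0)-A_0(h)$.

**Definition 2.** A *linear* classifier predicts $\arg\max_c s_c(x)$, where $s_c(x)=a_c\cdot x+b_c$ and ties go to the smallest index. A *one-vs-one* (OVO) classifier is given by affine functions $\ell_{ij}=-\ell_{ji}$. It predicts $i$ if $\ell_{ij}(x)>0$ for all $j\ne i$, and abstains if there is no such $i$.

Every linear classifier has the same robust cells as an OVO classifier. Take $\ell_{ij}=s_i-s_j$, or $\ell_{ij}=j-i$ if the two scores are identical.

We call sets $S_1,\dots,S_C$ *separated* if $\|x-x'\|\ge2\varepsilon$ whenever $x\in S_i$, $x'\in S_j$ and $i\neq j$. The following facts are standard; part ii is the formulation of [11].

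**Lemma 1.** *Robust cells have the following properties.*

i. *Each $B_c$ is closed and $\{m_c=\varepsilon\}$ is a null set. Hence $A_\varepsilon(h)$ is the same for open and closed attack balls.*

ii. *The robust cells are separated. Conversely, any separated sets are contained in the robust cells of some classifier.*

iii. *For an OVO classifier with nonconstant $\ell_{ij}$,*
$$B_i=\{x:\ell_{ij}(x)\ge\varepsilon\|\nabla\ell_{ij}\|_*\ \ \forall j\ne i\}.$$

## 4 Optimal Robust Multiclass Classifiers

**Pairwise Certificates:** We first bound the robust accuracy of an arbitrary classifier.

**Lemma 2.** *Let $T_c(x)=x+u_c(x)$ be bi-Lipschitz bijections of $\mathbb R^P$. Put $\tilde f_c=(f_c\circ T_c)\,|\det\nabla T_c|$ and $\tilde f_0=0$.*

i. *If $\|u_i(x)-u_j(x)\|\le2\varepsilon$ for all $i,j,x$, then $A^*_\varepsilon\le\int\max_c\tilde f_c$.*

ii. *If $\|u_c(x)\|\le\varepsilon$ for all $c,x$, then $A_\varepsilon(h)\le\int\tilde f_{h(x)}(x)\,dx$ for every $h$.*

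**Exact Solutions:** Let $\delta_{ij}$ be the Euclidean projection of $\mu_{ij}$ onto $\{\delta:\|\delta\|\le2\varepsilon\}$. The optimal binary attack moves classes $i$ and $j$ together by $\delta_{ij}$. The resulting log-likelihood ratio is
$$\ell^*_{ij}(x)=\log\frac{f_i(x+\delta_{ij}/2)}{f_j(x-\delta_{ij}/2)}=(\mu_{ij}-\delta_{ij})\cdot\Big(x-\frac{\mu_i+\mu_j}2\Big)+\log\frac{\pi_i}{\pi_j}.\tag{1}$$

**Theorem 1.** *Let the norm and the priors be arbitrary. Suppose that $\|\mu_{ij}\|>2\varepsilon$ for $i\ne j$, and that*
$$\delta_{ij}+\delta_{jk}+\delta_{ki}=0\qquad\forall i,j,k\in[C].\tag{2}$$
*Then the OVO classifier defined by $(\ell^*_{ij})$ is optimal. Moreover, $A^*_\varepsilon$ is the clean Bayes accuracy of the mixture with means $\mu_c-\delta_{c1}$ and the same priors.*

**Corollary 1.** *Suppose that $\|\mu_{ij}\|=D>0$ and $|\mu_{ij}|^2=D\|\mu_{ij}\|_*$ for all $i\ne j$. If $\varepsilon<D/2$ and $\gamma=1-2\varepsilon/D$, then the linear classifier*
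$$h(x)=\arg\max_c\Big\{\mu_c\cdot x-\tfrac12|\mu_c|^2+\tfrac1\gamma\log\pi_c\Big\}\tag{3}$$
*is optimal, and $A^*_\varepsilon$ is the clean Bayes accuracy for the means $\gamma\mu_c$. If $\varepsilon\ge D/2$, then $A_\varepsilon^*=\max_c\pi_c$.*

The hypothesis holds in each of these cases:

- equidistant means, under the $\ell_2$-norm;
- a common multiple of distinct coordinate vectors, under any $\ell_p$-norm with $1\le p\le\infty$;
- any distinct points of $\{-D/2,D/2\}^P$, under the $\ell_\infty$-norm.

**Remark 1.** In the $\ell_2$ case, the shifts that certify (3) form a regular simplex of side $2\varepsilon$. Its circumradius is $\varepsilon\sqrt{2(C-1)/C}>\varepsilon$, so no adversary can carry them out. This is why the binary argument does not extend directly. In the $\ell_\infty$ case, subtracting the coordinatewise midrange, as in [8], turns the shifts into a feasible attack. The bound of Thm. 1 then holds for randomized classifiers too.

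We next allow uncertain labels. Following [8, 15], consider the type-1 Wasserstein ball of radius $\rho$ around the law of $(x,y)$, with cost $\|x-x'\|+\kappa\mathbf 1_{\{y\ne y'\}}$.

**Corollary 2.** *Under the hypothesis of Cor. 1, let the priors be equal and let $0<\kappa\le D/2$. For every $\rho>0$, the nearest-mean rule $h_0$ minimizes the worst-case error over this ball among all classifiers.*

**When Linear Classifiers Are Optimal:** Call a class *active* if its robust cell has positive measure. Let $\omega$ be the smallest $\|\cdot\|$-distance between the convex hulls of two disjoint nonempty groups of means. It is positive when the means are affinely independent.

**Theorem 2.** *Let the means be affinely independent and the priors arbitrary.*

i. *Let $\|\cdot\|=|\cdot|$. For every $\varepsilon>0$, the active classes of a linear classifier that is optimal have equidistant means. If each mean is more than $2\varepsilon$ from the convex hull of the others, then some linear classifier is optimal if and only if all the means are equidistant.*

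ii. *Let $\|\cdot\|$ be strictly convex and $2(C-1)\varepsilon<\omega$. Then some linear classifier is optimal if and only if $\ell^*_{ij}+\ell^*_{jk}+\ell^*_{ki}\equiv0$ for all distinct $i,j,k$.*

Neither criterion depends on the priors, since they cancel around a triangle.

**The Cost of Linearity:** We now quantify the failure of linear classifiers, allowing more classes than features. The *Bayes cells* are the polyhedra $V_c=\{x: f_c(x)\ge f_j(x)\ \forall j\}$.

**Assumption 1.** At some point exactly three classes attain $\max_c f_c$, and their means are not equidistant.

**Assumption 2.** Every Bayes cell has nonempty interior, and any two Bayes cells are disjoint or share a facet.

Both assumptions hold for all priors when the means are affinely independent and not equidistant, because the differences of the scores then take arbitrary values. For equal priors and $P\ge2$, they hold for almost every configuration of means, because the Delaunay complex is then simplicial.

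**Theorem 3.** *Let $\|\cdot\|=|\cdot|$, and suppose that no three means are collinear. There are $K,\varepsilon_0>0$, depending only on the mixture, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

i. *Every classifier satisfies*
$$A_\varepsilon(h)-A_\varepsilon(h_0)\le K\varepsilon\big(\Delta(h)^{1/3}+\varepsilon\big)-\Delta(h).$$

ii. *Under Asm. 1, for each $\beta\in[K\varepsilon,\sqrt\varepsilon/K]$ there is a classifier with $\Delta(h)\le K\beta^3$ and $A_\varepsilon(h)-A_\varepsilon(h_0)\ge\varepsilon\beta/K$.*

iii. *Under Asm. 2, every linear or OVO classifier satisfies $A_\varepsilon(h)-A_\varepsilon(h_0)\le K\varepsilon^2$.*

*Consequently, under both assumptions and as $\varepsilon\to0$,*
$$A^*_\varepsilon-\sup_{h\text{ linear}}A_\varepsilon(h)=\Theta(\varepsilon^{3/2}),$$
*and the same holds for OVO classifiers. Any classifiers with robust accuracy $A^*_\varepsilon-o(\varepsilon^{3/2})$ have clean excess risk $\Theta(\varepsilon^{3/2})$.*

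**Remark 2.** Thm. 3 includes equal priors. The absence of a tradeoff for balanced classes, found in [5], therefore fails once a third class is in general position.

**Collinear Means:** Let $\mu_c=\alpha_ce$, where $|e|=1$ and $\alpha_1<\dots<\alpha_C$. An *interval classifier* is a nondecreasing $[C]$-valued function of $e\cdot x$. It may omit classes.

**Theorem 4.** *For collinear means, $\|\cdot\|=|\cdot|$, arbitrary priors and any $\varepsilon>0$, some interval classifier is optimal. It can be chosen so that any two consecutive labels $i<j$ that it uses satisfy $\alpha_j-\alpha_i>2\varepsilon$ and are divided at*
$$e\cdot x=\frac{\alpha_i+\alpha_j}2+\frac{\log(\pi_i/\pi_j)}{\alpha_j-\alpha_i-2\varepsilon}.\tag{4}$$

Conjecture 5.2 of [5] (arXiv numbering) asserts that their best linear interval classifier for three collinear classes is optimal among all classifiers. It follows by taking $C=3$.

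## 5 Worked Examples

Both examples use $\ell_2$ attacks and evaluate the results above directly.

### 5.1 Example 1: Imbalanced Equidistant Classes

Take three means at mutual distance $4$, priors $(0.45,0.45,0.10)$ and $\varepsilon=1$. Then $\gamma=1/2$, so (3) is the clean Bayes rule for priors proportional to $\pi_c^2$. These are approximately $(0.488,0.488,0.024)$. The optimal robust rule treats the minority class as about four times rarer than it is.

### 5.2 Example 2: Balanced Classes on a Right Triangle

Take equal priors and means $(0,0)$, $(3,0)$, $(0,3)$. By Thm. 2, no linear classifier is optimal for any $0<\varepsilon<3/(2\sqrt2)$. The first Bayes cell has a right-angled corner at $(1.5,1.5)$. Its two boundary segments of length $\beta$ can be replaced by a Steiner tree of length $\beta\sqrt{2+\sqrt3}\approx1.93\beta$. The shorter boundary exposes less mass to attack, a gain of order $\varepsilon\beta$, while the clean loss has order $\beta^3$. The two balance at $\beta\asymp\sqrt\varepsilon$.

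## 6 Conclusions and Future Work

We found optimal robust classifiers for multiclass Gaussian mixtures with additive binary attacks or collinear means. We also showed that linear classifiers are typically suboptimal, and determined the order of their loss. For means in general position, we do not give the optimizer in closed form or the leading constant in Thm. 3. Other remaining questions are a converse to Thm. 1 for polyhedral norms and the value of randomization under $\ell_2$ attacks.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

i. The function $m_c$ is Lipschitz or identically infinite, so $B_c$ is closed. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Wherever $m_c=\varepsilon$, however, $m_c$ decreases at unit rate toward a nearest point of the closure of $\{h\ne c\}$. So this level set is null. The set of points whose closed attack ball is labeled $c$ lies between $\{m_c>\varepsilon\}$ and $B_c$.

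ii. A point belongs to $B_c$ exactly when $h=c$ on its open $\varepsilon$-ball. Two such balls intersect if their centers are less than $2\varepsilon$ apart, which gives separation. Conversely, separated sets have disjoint open $\varepsilon$-neighborhoods, and we label each neighborhood by its class.

iii. A nonconstant affine function $\ell$ is positive on the open $\varepsilon$-ball around $x$ exactly when $\ell(x)\ge\varepsilon\|\nabla\ell\|_*$. ∎

### A.2 Proof of Lemma 2

Fix $h$ and let $U_c=T_c^{-1}\{m_c>\varepsilon\}$. By Lemma 1(i) and a change of variables,
$$A_\varepsilon(h)=\sum_c\int_{U_c}\tilde f_c.$$
In case i, suppose that $x\in U_i\cap U_j$ with $i\ne j$. The midpoint of $T_i(x)$ and $T_j(x)$ is within $\varepsilon$ of both, so it has both labels. Hence the $U_c$ are disjoint, which gives the bound. In case ii, $x\in U_c$ implies $h(x)=c$. ∎

### A.3 Proof of Theorem 1 and Its Corollaries

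**Theorem 1.** Let $w_{ij}=\mu_{ij}-\delta_{ij}$, which is nonzero. By the projection inequality, $\delta_{ij}$ maximizes $w_{ij}\cdot\delta$ over $\|\delta\|\le2\varepsilon$. Thus $w_{ij}\cdot\delta_{ij}=2\varepsilon\|w_{ij}\|_*$. Lemma 1(iii) and (1) give
$$B_i=\{x:\ell^*_{ij}(x-\delta_{ij}/2)\ge0\ \ \forall j\ne i\}=\{x:f_i(x)\ge f_j(x-\delta_{ij})\ \ \forall j\ne i\}.$$
Put $u_c=\delta_{c1}$. Since $\delta_{ji}=-\delta_{ij}$, condition (2) gives $u_i-u_j=\delta_{ij}$. These constant shifts satisfy Lemma 2(i), with $\tilde f_c(x)=f_c(x+u_c)$.

The display shows that $B_i-u_i=\{\tilde f_i=\max_c\tilde f_c\}$. These sets cover $\mathbb R^P$ and overlap in null sets. Hence the classifier has robust accuracy $\int\max_c\tilde f_c$, which is the upper bound. ∎

**Corollary 1.** Let $\varepsilon<D/2$ and $\delta=(2\varepsilon/D)\mu_{ij}$. Then $\|\delta\|=2\varepsilon$, the residual is $\mu_{ij}-\delta=\gamma\mu_{ij}$, and $\mu_{ij}\cdot\delta=2\varepsilon\|\mu_{ij}\|_*$. So $\delta$ satisfies the projection inequality and equals $\delta_{ij}$.

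Condition (2) follows, and $\ell^*_{ij}$ is $\gamma$ times the difference of the scores in (3). The means $\mu_c-\delta_{c1}$ are a common translate of the $\gamma\mu_c$.

For $\varepsilon\ge D/2$, Lemma 2(i) with $u_c=\mu_c$ gives $A^*_\varepsilon\le\max_c\pi_c$. A constant classifier attains this value. ∎

**Corollary 2.** We use strong duality [16]. For a probability measure $\mathbb P$ on a Polish space with metric $d$, a bounded Borel function $\psi$, and $\rho>0$,
$$\sup_{W_1(\mathbb Q,\mathbb P)\le\rho}\mathbb E^{\mathbb Q}\psi=\inf_{\lambda\ge0}\Big\{\lambda\rho+\mathbb E^{\mathbb P}\sup_{\xi'}\big[\psi(\xi')-\lambda d(\xi,\xi')\big]\Big\}.$$
Take $\psi$ to be the error indicator of $h$. The distance from $(x,y)$ to the error set is $Z=\min\{m_y(x),\kappa\}$, so the inner supremum is $(1-\lambda Z)_+$; compare [17]. The worst-case error therefore equals
$$\inf_{\lambda\ge0}\Big\{1+\lambda\rho-\lambda\int_0^{\min\{\kappa,1/\lambda\}}A_t(h)\,dt\Big\}.$$
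With equal priors, Cor. 1 shows that $h_0$ maximizes $A_t$ for all $0<t<D/2$ simultaneously. It thus minimizes the expression for each $\lambda$. ∎

### A.4 Proof of Theorem 2

Sufficiency in part i is Cor. 1. In part ii, taking gradients of the identity gives (2). The scores $s_1=0$ and $s_c=\ell^*_{c1}$ then have differences $\ell^*_{ij}$, so Thm. 1 applies.

For necessity, let a linear classifier with scores $s_c=a_c\cdot x+b_c$ be optimal. By Lemma 1(ii), no separated Borel sets have greater total mass than its robust cells.

**Step 1: separation of the means makes every class active.** Suppose that class $k$ is inactive and that $\mu_k$ is more than $2\varepsilon$ from the convex hull of the other means. There is a $\theta$ with $|\theta|=1$ and $\theta\cdot\mu_{kj}>2\varepsilon\|\theta\|_*$ for all $j\ne k$.

Replace $B_k$ by $\{\theta\cdot x\ge R+2\varepsilon\|\theta\|_*\}$, and remove $\{\theta\cdot x>R\}$ from the other cells. The sets remain separated. Writing $\bar\Phi$ for the standard normal tail, the change in mass is at least
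$$\pi_k\bar\Phi(R+2\varepsilon\|\theta\|_*-\theta\cdot\mu_k)-\sum_{j\ne k}\pi_j\bar\Phi(R-\theta\cdot\mu_j).$$
This is positive for large $R$, a contradiction. So all classes are active in part ii and in the second claim of part i.

In general, delete the inactive scores. The remaining robust cells can only grow, so the classifier stays optimal. From now on all indices are active. We may assume that there are $n\ge3$ of them, since otherwise their means are trivially equidistant.

The weights are distinct. Write $a_{ij}=a_i-a_j$ and $H_{ij}=\{s_i=s_j\}$. We have $H_{ij}\ne H_{ik}$ for $j\ne k$. Otherwise the three scores would differ by multiples of one affine function, and the middle one would never be strictly largest.

By strict convexity, there is a unique $z_{ij}$ with $\|z_{ij}\|=1$ and $a_{ij}\cdot z_{ij}=\|a_{ij}\|_*$. It satisfies $z_{ji}=-z_{ij}$. By Lemma 1(iii), $B_i$ is a full-dimensional polyhedron whose facets are among the sets
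$$G_{ij}=B_i\cap(H_{ij}+\varepsilon z_{ij}).$$

**Step 2: facets come in translated pairs.** Let $G_{ij}$ be a facet. Call a point $x$ of its relative interior *regular* if $x-\varepsilon z_{ij}\notin H_{ik}$ for all $k\ne i,j$. Regular points form a dense, relatively open subset of $G_{ij}$.

Let $x$ be regular. If $x$ were more than $2\varepsilon$ from all other cells, adding a small ball around it to $B_i$ would increase the mass. So $\|x-x'\|=2\varepsilon$ for some $x'\in B_k$ with $k\ne i$.

For any such $x'$, the point $x$ is a nearest point of $B_i$. Near $x$, the set $B_i$ is a half-space with normal $a_{ij}$. By convexity, $x$ is also a nearest point of that half-space, so $x-x'=2\varepsilon z_{ij}$. Both $s_i$ and $s_k$ are maximal at the midpoint $x-\varepsilon z_{ij}$, which therefore lies in $H_{ik}$. Regularity forces $k=j$.

Thus a regular point is more than $2\varepsilon$ from every $B_k$ with $k\ne i,j$. Taking closures also gives $G_{ij}-2\varepsilon z_{ij}\subseteq G_{ji}$. So $G_{ji}$ is a facet, and by symmetry
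$$G_{ji}=G_{ij}-2\varepsilon z_{ij}.\tag{5}$$

Call such $i$ and $j$ *adjacent*. The adjacency graph is connected. To see this, choose $\theta$ so that the numbers $a_c\cdot\theta$ are distinct, and in each component take the class $c$ with the largest value. Since $B_c$ is defined by its facet inequalities, it contains $R\theta$ for all large $R$. The cells are disjoint, so there is only one component.

**Step 3: densities balance across paired facets.** Let $x\in G_{ij}$ be regular, and write $z=z_{ij}$ and $a=a_{ij}$. Take a small closed $(P-1)$-dimensional disk $O\subset G_{ij}$ around $x$. Add
$$S_t=\{p-sz:p\in O,\ 0\le s\le t\}$$
to $B_i$, and delete from $B_j$ every point at distance less than $2\varepsilon$ from $S_t$. By Step 2, the sets are separated when $O$ and $t$ are small.

A deleted point has the form $p'-v$, with $p'\in S_t$ and $\|v\|<2\varepsilon$. Since it belongs to $B_j$,
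$$a\cdot x-(2\varepsilon+t)\|a\|_*\le a\cdot(p'-v)\le a\cdot x-2\varepsilon\|a\|_*.$$
It therefore lies in a slab of the same thickness as $S_t$. The right inequality also gives $a\cdot v\ge(2\varepsilon-t)\|a\|_*$. By compactness and the uniqueness of $z$, we have $v\to2\varepsilon z$ uniformly as $t\to0$. So the deleted set lies within $o(1)$ of $O-2\varepsilon z$.

The added mass cannot exceed the deleted mass. Divide by the thickness, let $t\to0$, and then shrink $O$ to $x$. This gives $f_i(x)\le f_j(x-2\varepsilon z)$. By continuity, symmetry and (5), equality holds throughout $G_{ij}$.

The affine function $\log f_i(p+\varepsilon z)-\log f_j(p-\varepsilon z)$ thus vanishes on $H_{ij}$. Hence, for some real $t_{ij}=t_{ji}$ and all $p$,
$$\log\frac{f_i(p+\varepsilon z_{ij})}{f_j(p-\varepsilon z_{ij})}=t_{ij}(s_i-s_j)(p),\qquad \mu_{ij}-2\varepsilon z_{ij}=t_{ij}a_{ij}.\tag{6}$$
The second identity is the gradient of the first.

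**Step 4: the weights are affinely independent.** Let $W$ be the span of the $a_{ij}$, and fix an oriented spanning tree of the adjacency graph. It suffices to show that $\dim W\ge n-1$.

In the Euclidean case, $z_{ij}=a_{ij}/|a_{ij}|$. By (6), $W$ contains the $n-1$ linearly independent vectors $\mu_e$ indexed by tree edges.

In part ii, $W$ contains the vectors $\mu_e-2\varepsilon z_e$. Suppose that $\sum_e\zeta_e(\mu_e-2\varepsilon z_e)=0$ with $\zeta\ne0$. Expand $\sum_e\zeta_e\mu_e=\sum_i\lambda_i\mu_i$, where $\sum_i\lambda_i=0$, and let $\sigma=\frac12\sum_i|\lambda_i|$. Each $\zeta_e$ is, up to sign, the sum of the $\lambda_i$ on one side of $e$. So $|\zeta_e|\le\sigma$ and $\sigma>0$. Then
$$\omega\sigma\le\Big\|\sum_i\lambda_i\mu_i\Big\|\le2\varepsilon(C-1)\sigma,$$
contrary to the hypothesis.

**Step 5: the shifts are additive.** By Step 4, $B_i$ is the preimage of an orthant under an affine surjection onto $\mathbb R^{n-1}$. So all pairs are adjacent. The preimage $Z_i$ of the vertex is a translate of $W^\perp$, and it is the unique minimal face of every $G_{ij}$.

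By (5), $Z_j=Z_i-2\varepsilon z_{ij}$. Hence $z_{ij}+z_{jk}+z_{ki}\in W^\perp$. On the other hand, (6) gives
$$2\varepsilon(z_{ij}+z_{jk}+z_{ki})=-(t_{ij}a_{ij}+t_{jk}a_{jk}+t_{ki}a_{ki})\in W.$$
Both sides therefore vanish. Every linear relation among $a_{ij},a_{jk},a_{ki}$ has equal coefficients, so all $t_{ij}$ equal a single number $t$.

In the Euclidean case, the relation $z_{ij}+z_{jk}+z_{ki}=0$ likewise shows that all $|a_{ij}|$ are equal. By (6), so are all the distances $|\mu_{ij}|=\big|\,t|a_{ij}|+2\varepsilon\,\big|$. This proves part i.

**Step 6: in part ii, $t$ is positive.** If $t=0$, then $\|\mu_{ij}\|=2\varepsilon<\omega$, which is impossible.

Suppose that $t<0$. By Step 5, there are vectors $u_c$ with $u_i-u_j=2\varepsilon z_{ij}$. Let $\tilde f_c(x)=f_c(x+u_c)$. If $x+u_i\in B_i$, then $p=x+u_i-\varepsilon z_{ij}$ satisfies $s_i(p)\ge s_j(p)$. By (6), $\tilde f_i(x)\le\tilde f_j(x)$ for all $j$. The sets $B_i-u_i$ are disjoint up to null sets, as in Lemma 2. Thus the robust accuracy is at most $\int\min_c\tilde f_c<\pi_1$, and a constant classifier does better.

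So $t>0$. By (6), $2\varepsilon z_{ij}$ satisfies the projection inequality that defines $\delta_{ij}$. Hence $\ell^*_{ij}=t(s_i-s_j)$, and these functions sum to zero around every triangle. ∎

### A.5 Proof of Theorem 3

Here $K$ denotes a large constant that depends only on the mixture and may change between lines. Let $s_c=\log f_c+|x|^2/2$, an affine function with gradient $\mu_c$. Put
$$F=\max_cf_c,\qquad M=\max_{i,j}|\mu_{ij}|,\qquad n_{ij}=\mu_{ij}/|\mu_{ij}|.$$

**Part i.** Let $g(x)$ be the gap between the largest and second largest scores. Let $r(x)$ be the gap between the largest and third largest.

No three means are collinear, so each pair $(s_i-s_j,s_i-s_k)$ has a nondegenerate Gaussian density under the weight $e^{-|x|^2/4}$. Summing over ordered triples gives, for Borel $\psi\ge0$,
$$\int\psi(g(x),r(x))\,e^{-|x|^2/4}\,dx\le K\int_0^\infty\!\!\int_0^\infty\frac{\psi(g,r)}{1+r^2}\,dg\,dr.\tag{7}$$

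Let $\eta\in[K_0\varepsilon,1]$, where $K_0\ge\max\{2,4M\}$ is a large constant. We use the binary attack near each facet and turn it off near the junctions:
$$\chi_{ij}=\min\Big\{1,\frac{2\big(\min\{s_i,s_j\}-\max_{k\ne i,j}s_k\big)_+}{\max\{r,\eta\}}\Big\},\qquad u_i=\varepsilon\sum_{j\ne i}\chi_{ij}n_{ij}.$$
At each point at most one unordered pair has $\chi_{ij}>0$, so $|u_i|\le\varepsilon$.

The numerator of the fraction is Lipschitz and at most $2r$, and $r$ is Lipschitz. Hence $|\nabla u_i|\le K\varepsilon/\max\{r,\eta\}$ almost everywhere. For large $K_0$, each $u_i$ is $\frac12$-Lipschitz, so $T_i=\mathrm{id}+u_i$ is a bi-Lipschitz bijection and Lemma 2(ii) applies.

Put $q=\varepsilon(1+1/\max\{r,\eta\})$, which is at most $1$. Then $|\log(\tilde f_c/f_c)|\le K(1+|x|)q$. For a function $L(x)=Ke^{K|x|}$ with $K$ large, we therefore have
$$|\tilde f_c-f_c|\le\tfrac12FLq,\qquad L\ge1+g.\tag{8}$$
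Moreover, $FL^5=O(e^{-|x|^2/4})$.

We first evaluate the certificate at $h_0$. Suppose that $h_0(x)=i$ but $T_i(x)$ lies outside the $i$th robust cell of $h_0$. Then for some $j$,
$$(s_i-s_j)(T_i(x))<\varepsilon|\mu_{ij}|.\tag{9}$$
It follows that $g(x)\le(s_i-s_j)(x)<2M\varepsilon$. If $r(x)>\eta$, then $i$ and $j$ are the top two classes and $g(x)<r(x)/2$. In that case $\chi_{ij}(x)=1$ and $T_i(x)=x+\varepsilon n_{ij}$, contradicting (9).

So all such points satisfy $g\le2M\varepsilon$ and $r\le\eta$. We bound their contribution by (7) and change variables on the remaining points. This gives
$$\int\tilde f_{h_0(x)}(x)\,dx\le A_\varepsilon(h_0)+K\varepsilon\eta.$$

Now fix $h$, and write $\Delta=\Delta(h)$ and $S=\{h\ne h_0\}$. Lemma 2(ii) and (8) yield
$$A_\varepsilon(h)-A_\varepsilon(h_0)\le K\varepsilon\eta-\Delta+\int_SFLq.\tag{10}$$
Since $1-e^{-g}\ge g/(1+g)\ge g/L$, we have $\Delta\ge\int_SFg/L$. For any $\lambda>0$,
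$$Lq\le\frac{\lambda g}L+Lq\,\mathbf 1_{\{\lambda g\le L^2q\}}\le\frac{\lambda g}L+\frac{2L^5q}{1+(\lambda g/q)^2}.$$
Multiply by $F$, integrate over $S$, and apply (7), noting that $q$ depends only on $r$:
$$\int_SFLq\le\lambda\Delta+\frac K\lambda\int_0^\infty\frac{q(r)^2}{1+r^2}\,dr\le\lambda\Delta+\frac{K\varepsilon^2}{\lambda\eta}.$$
The infimum over $\lambda$ is at most $K\varepsilon\sqrt{\Delta/\eta}$. Substituting this in (10) with $\eta=\max\{\Delta^{1/3},K_0\varepsilon\}$ proves part i.

**Part ii.** Let classes $1,2,3$ tie at $x_0$ as in Asm. 1. Number them so that the triangle of their means has an angle greater than $60^\circ$ at $\mu_1$.

Write $x=x_0+p+v$, with $p$ in the plane spanned by $\mu_{12},\mu_{13}$ and $v$ orthogonal to it. On a fixed neighborhood of $x_0$, the rule $h_0$ depends only on $p$ and divides the plane into three sectors. The angle of sector 1 is supplementary to the angle at $\mu_1$, so it is less than $120^\circ$.

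Let $e_2,e_3$ be the unit vectors along its boundaries with sectors $2,3$. All angles of the triangle $(0,e_2,e_3)$ are less than $120^\circ$. Its Fermat point $p_*$ is therefore interior, and
$$|p_*|+|p_*-e_2|+|p_*-e_3|=2-\sigma\quad\text{for some }\sigma>0.$$

Fix a small $R>0$. Define $h_\beta$ by assigning label $j\in\{2,3\}$ when $|v|\le R$ and $p$ lies in the triangle $(0,\beta p_*,\beta e_j)$. On the common edge use either label, and elsewhere put $h_\beta=h_0$. Within the disk $|p|\le2\beta$, this reduces the length of the planar boundary from $6\beta$ to $(6-\sigma)\beta$. When $P=2$, the variable $v$ is absent and integrals over it mean evaluation at $0$.

For $c\in\{1,2,3\}$, we have $f_c(x)=F(x_0+v)+O(|p|)$. The relabeled region has volume $O(\beta^2)$ and satisfies $|p|\le\beta$. Hence $\Delta(h_\beta)=O(\beta^3)$.

Let $N(h)$ be the open $\varepsilon$-neighborhood of the set where $h$ is not locally constant. Then
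$$A_\varepsilon(h)=A_0(h)-\int_{N(h)}f_{h(x)}(x)\,dx.$$
For $\varepsilon\le\beta$, the last integrals for $h_0$ and $h_\beta$ agree outside $\{|p|\le2\beta,\ |v|\le R+\varepsilon\}$. The part of this set with $|v|\ge R-\varepsilon$ has volume $O(\varepsilon\beta^2)$.

For $|v|<R-\varepsilon$, the section of $N(h)$ in the disk is the $\varepsilon$-neighborhood of the planar boundary. At scale $\beta=1$, that boundary is a fixed finite network of segments and rays, of length $\mathcal L\in\{6,6-\sigma\}$ in the disk. Its $t$-neighborhood has area $2t\mathcal L+O(t^2)$ there, since it differs from disjoint strips only within $O(t)$ of finitely many points. By scaling, the section has area $2\varepsilon\beta\mathcal L+O(\varepsilon^2)$.

Combining these estimates,
$$A_\varepsilon(h_\beta)-A_\varepsilon(h_0)\ge2\sigma\varepsilon\beta\int_{|v|<R-\varepsilon}F(x_0+v)\,dv-O(\beta^3+\varepsilon\beta^2+\varepsilon^2).$$
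The integral is bounded below by a positive constant. For large $K$ and $K\varepsilon\le\beta\le\sqrt\varepsilon/K$, the remainder is at most half of the first term. This proves part ii.

**Part iii.** It suffices to consider an OVO classifier $h$. Write $i\sim j$ if $V_i$ and $V_j$ share a facet, and let $d^0_{ij}=(s_i-s_j)/|\mu_{ij}|$. Then $V_i=\{d^0_{ij}\ge0\ \forall j\sim i\}$.

Normalize the functions of $h$ as $d_{ij}=\ell_{ij}/|\nabla\ell_{ij}|$. Let $\tau$ be the largest Euclidean distance between the coefficient vectors of $d_{ij}$ and $d^0_{ij}$, over $i\sim j$. Set $\tau=\infty$ if one of these $\ell_{ij}$ is constant.

For each $i\sim j$, fix a small closed ball $O_{ij}$, centered on their facet, on which $s_i$ and $s_j$ exceed all other scores. For affine $\ell$, define
$$J_{ij}(\ell)=\int_{O_{ij}}|d^0_{ij}|\,\mathbf 1_{\{\ell\,d^0_{ij}\le0\}}.$$
Wherever the integrand for $\ell_{ij}$ is positive, the comparison of $i$ with $j$ rules out the Bayes label. This costs at least $|f_i-f_j|\ge|d_{ij}^0|/K$.

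*Large $\tau$.* On the unit sphere of coefficient vectors, $J_{ij}$ is continuous and vanishes only at the positive multiple of $d^0_{ij}$. Also $J_{ij}(0)>0$. So, for any fixed $\tau_0>0$, the condition $\tau\ge\tau_0$ bounds $\Delta(h)$ below by a positive constant. Since $A_\varepsilon(h)\le A_0(h)$ and $A_\varepsilon(h_0)\to A_0(h_0)$, such classifiers are worse than $h_0$ for small $\varepsilon$.

*Small $\tau$.* Define
$$\Psi(d,t)=\sum_i\nu_i\{d_{ij}\ge t\ \ \forall j\sim i\}.$$
Then $A_\varepsilon(h)\le\Psi(d,\varepsilon)$ and $A_\varepsilon(h_0)=\Psi(d^0,\varepsilon)$. We may assume that $\tau>0$.

Take a pair attaining $\tau$. Over a fixed disk in its facet, the zero set of $d_{ij}$ is the graph of an affine function $\zeta$ whose coefficients have norm $\Theta(\tau)$. Thus $J_{ij}(d_{ij})\ge\frac12\int\zeta^2\ge\tau^2/K$.

Hoffman's bound [18] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence each point $x$ of $\hat V_i=\{d_{ij}\ge0\ \forall j\sim i\}$ is within $K\tau(1+|x|)$ of $V_i$.

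By Asm. 2, nonadjacent Bayes cells are disjoint polyhedra, so they are a positive distance apart. For adjacent classes, $\hat V_i\cap\hat V_j$ is null. Therefore the $\hat V_i$ are disjoint up to null sets in the ball $|x|\le1/(K\tau)$. The mass outside this ball is $O(\tau^3)$. Together with the loss on $O_{ij}$, this gives
$$\Psi(d,0)\le\Psi(d^0,0)-\tau^2/K.\tag{11}$$

Next, split according to which $d_{ij}$ is smallest, and condition on its value $t$. Let $\phi$ be the standard normal density and $X_i\sim N(\mu_i,I)$. Given $d_{ij}(X_i)=t$, the vector $X_i$ has the law of $X_{ij}^t=X_i-(d_{ij}(X_i)-t)\nabla d_{ij}$. Thus
$$\Psi(d,0)-\Psi(d,\varepsilon)=\sum_i\sum_{j\sim i}\pi_i\int_0^\varepsilon\phi(t-d_{ij}(\mu_i))\,\Pr\big[d_{ik}(X^t_{ij})\ge t\ \ \forall k\sim i,\ k\ne j\big]\,dt.$$

We claim that replacing $d$ by $d^0$ changes each integrand by $O(\tau)$, uniformly in $t\in[0,1]$. This is clear for the factor $\phi$. Each variable $d_{ik}(X_{ij}^t)-t$ changes by at most $K\tau(1+|X_i|)$.

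At $d^0$, this variable is an affine function of $X_i$ with bounded intercept. Its gradient is fixed and nonzero, because $n_{ij}$ and $n_{ik}$ are not parallel. Condition on the component $X'$ of $X_i$ orthogonal to that gradient. A change of sign confines the remaining coordinate to an interval of length $O(\tau(1+|X'|))$, and so has probability $O(\tau)$. This proves the claim.

With (11), we conclude that
$$A_\varepsilon(h)-A_\varepsilon(h_0)\le-\tau^2/K+K\varepsilon\tau=O(\varepsilon^2).$$

**Consequences.** Maximizing part i over $\Delta$, and taking $\beta=\sqrt\varepsilon/K$ in part ii, gives $A^*_\varepsilon-A_\varepsilon(h_0)=\Theta(\varepsilon^{3/2})$. Since $h_0$ is linear, part iii gives the stated gaps for linear and OVO classifiers.

If $A_\varepsilon(h)=A^*_\varepsilon-o(\varepsilon^{3/2})$, then the right side of part i is at least a positive constant times $\varepsilon^{3/2}$. This forces $\Delta(h)=\Theta(\varepsilon^{3/2})$. ∎

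### A.6 Proof of Theorem 4

The sections of separated sets along any line parallel to $e$ are separated. The component of $x$ orthogonal to $e$ is independent of $(e\cdot x,y)$. By Fubini's theorem, $A^*_\varepsilon$ is therefore at most its one-dimensional counterpart. An interval classifier has the same robust accuracy in both problems, so we may take $P=1$.

Take any classifier and intersect its robust cells with $[-R,R]$. The lost mass tends to zero as $R\to\infty$. Group the remaining points, from left to right, into maximal runs with a common label. Distinct runs are at least $2\varepsilon$ apart, so there are finitely many. Replace each run by its closed convex hull. This gives labeled intervals with gaps of at least $2\varepsilon$ and no less mass.

Suppose that an interval $I$ with label $j$ is immediately followed by an interval $I'$ with label $i<j$. The ratio $f_j/f_i$ is increasing. If it is at least $1$ at the right endpoint of $I$, relabel $I'$ by $j$. Otherwise relabel $I$ by $i$. In either case the mass does not decrease and the gaps are unchanged. Merging neighboring intervals with equal labels then reduces the number of intervals.

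After finitely many such steps, the labels are increasing. Placing thresholds at the midpoints of the gaps gives an interval classifier whose robust cells contain the intervals. Hence
$$A^*_\varepsilon=\sup\Big\{\sum_c\nu_c\big([t_{c-1}+\varepsilon,\,t_c-\varepsilon]\big):\ -\infty=t_0\le t_1\le\dots\le t_C=\infty\Big\},$$
where a reversed interval is empty. The objective is continuous on a compact subset of $[-\infty,\infty]^{C-1}$, so the supremum is attained.

Choose a maximizer that uses the fewest labels. Each of its intervals has length greater than $2\varepsilon$, since otherwise a neighbor could absorb that interval without loss. The threshold $t$ between consecutive used labels $i<j$ can therefore be moved slightly in either direction. The derivative of the objective is $f_i(t-\varepsilon)-f_j(t+\varepsilon)$, which has the sign of
$$\log\frac{\pi_i}{\pi_j}-(\alpha_j-\alpha_i-2\varepsilon)\Big(t-\frac{\alpha_i+\alpha_j}2\Big).$$
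If this function vanished identically, we could move $t$ to the right until label $j$ contributed no mass, and then remove that label. This contradicts minimality. At a maximum, the function must therefore vanish and have negative slope. This gives $\alpha_j-\alpha_i>2\varepsilon$ and (4). ∎
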